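# Information inequalities for Markov random fields beyond vanishing atoms

Claude

*Autonomous unpublished manuscript*

A Markov random field is characterised by the vanishing of certain atoms of its I-measure. We show that these constraints, even together with all unconditional information inequalities, need not determine the linear inequalities satisfied by the field. For a graph on six vertices, we prove an inequality that holds for every Markov random field with finite alphabets. Suitable almost entropic polymatroids satisfying all the vanishing atomic constraints violate it by an arbitrarily large factor. A gap of this kind also occurs for rectangular lattices of size at least $3\times5$ and for almost all graphs. It never occurs for the local Markov property, or for graphs with no induced pair of disjoint edges.

*Keywords:* Markov random field, full conditional independence, information inequality, almost entropic polymatroid

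*Classification:* 94A17, 62B10, 62H22

## 1. INTRODUCTION

Converse theorems often require an inequality among the entropies of random variables that form a Markov random field (MRF). The usual method writes the Markov property as a list of linear equations and combines them with inequalities valid for all random variables. The equations are simple: an atom of the I-measure vanishes whenever its variables induce a disconnected subgraph [15].

Chan, Chen and Yeung [1] classified the sets of vanishing atoms that arise from graphs and from full conditional independences (FCIs). They also gave the minimal inequalities for the corresponding polymatroids. Polymatroids are a relaxation of entropy functions, because non-Shannon inequalities exist [17]. Ke and Chen [6] recently determined the graphs for which every polymatroid satisfying the Markov equations is almost entropic. For the other graphs, one would like to know whether the missing non-Shannon inequalities are the only obstacle. This is the question of the present paper:

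> *If all unconditional information inequalities were known, would they and the vanishing atomic constraints imply every linear inequality for an MRF?*

For arbitrary conditional independences, the corresponding answer is negative. Kaced and Romashchenko [5] showed that two conditional inequalities, one of them due to Zhang and Yeung [16], fail for almost entropic polymatroids. The hypotheses of both include independences that omit a variable, and so are not full. FCIs have so far behaved much better. Their implications are finitely axiomatisable [4], and Kenig and Suciu [7] proved that every conditional independence implied by FCIs is implied through a linear Shannon-type inequality.

We show that the answer is nevertheless negative. Let $\mathcal G_6$ be the graph on $\{1,\dots,6\}$ with edges

$$12,\ 23,\ 34,\ 41,\qquad 15,\ 45,\qquad 36,\ 46 .$$

It is a 4-cycle with triangles attached to two consecutive edges. Every MRF on $\mathcal G_6$ satisfies

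$$
\begin{aligned}
I(X_1;X_3|X_2X_5X_6)\le{}& I(X_1;X_3|X_5X_6)+I(X_3;X_5X_6|X_2)\\
&+H(X_2|X_4)+2I(X_1X_3;X_4|X_2).
\end{aligned}\tag{1}
$$

Yet (1) fails, by any prescribed factor, for some almost entropic polymatroid that satisfies all the Markov equations of $\mathcal G_6$ (Theorem 2). This polymatroid is a limit of normalised entropy functions whose Markov equations hold up to exponentially small errors. No MRF on $\mathcal G_6$, on any finite alphabets, has approximately the same entropies up to scale.

We then study which graphs admit such a counterexample, using a graph parameter $\ell$ defined in Section 4. A counterexample exists when $\ell\ge4$. When $\ell\le1$, none arises from distributions on alphabets of size $2^{O(n)}$ whose Markov errors tend to zero. The values $\ell=2,3$ are not classified.

The closest earlier result is inequality $(\mathcal I3)$ of [5] and its failure for almost entropic points. We borrow from that paper the method of resampling one variable, the form of a small binary example, and the use of hashing. Two further steps are needed. First, the hypothesis of $(\mathcal I3)$ contains a functional dependence, which a graph cannot impose. We replace it by a comparison of the two separators of a 4-cycle. Second, the counterexample to $(\mathcal I3)$ uses a variable that depends jointly on both sides of a separator, which a Markov field forbids. We split that variable into the two messages of a private computation protocol of Feige, Kilian and Naor [3].

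Section 2 fixes the notation and defines the gap. Section 3 proves (1) and constructs the counterexample. Section 4 treats general graphs.

## 2. BACKGROUND AND PRELIMINARIES

All random variables have finite alphabets, and logarithms are binary. Let $\mathcal N$ be a finite set, and write $\bar{\mathcal T}=\mathcal N\setminus\mathcal T$. The entropy function of $(X_i,i\in\mathcal N)$ is $h(\mathcal S)=H(X_{\mathcal S})$. The closure $\bar\Gamma^*$ of the set of entropy functions is a convex cone [14], whose elements are called *almost entropic*. They are exactly the set functions satisfying all unconditional linear information inequalities.

For a polymatroid $h$, the *atoms* $\mu_h(\mathcal T)$, $\mathcal T\neq\emptyset$, are determined by

$$h(\mathcal S)=\sum_{\mathcal T:\ \mathcal T\cap\mathcal S\ne\emptyset}\mu_h(\mathcal T).$$

In the notation of [1], $\mu_h(\mathcal T)=I_h(\wedge\mathcal T|\bar{\mathcal T})$. For disjoint sets, $I_h(\mathcal P;\mathcal Q|\mathcal S)$ is the sum of the atoms $\mu_h(\mathcal T)$ for which $\mathcal T$ avoids $\mathcal S$ and meets both $\mathcal P$ and $\mathcal Q$.

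**Lemma 1.** (Yeung, Lee and Ye [15]; see [1, Lemma 1]) Let $\mathcal P,\mathcal Q,\mathcal S$ partition $\mathcal N$. A polymatroid $h$ satisfies $I_h(\mathcal P;\mathcal Q|\mathcal S)=0$ if and only if $\mu_h(\mathcal T)=0$ for every $\mathcal T\subseteq\mathcal P\cup\mathcal Q$ meeting both $\mathcal P$ and $\mathcal Q$.

**Lemma 2.** If $i\in\mathcal T$, then $|\mu_h(\mathcal T)|\le2^{|\mathcal T|-1}h(i|\bar{\mathcal T})$.

*Proof.* By inclusion–exclusion,

$$\mu_h(\mathcal T)=\sum_{\mathcal S\subseteq\mathcal T\setminus i}(-1)^{|\mathcal S|}\,h(i|\bar{\mathcal T}\cup\mathcal S).$$

Each conditional rank lies between $0$ and $h(i|\bar{\mathcal T})$. □

Let $\mathcal G$ be a graph on $\mathcal N$. A vertex set is *connected* if it induces a connected subgraph. We write $\partial\mathcal S$ for the set of vertices outside $\mathcal S$ with a neighbour in $\mathcal S$.

Random variables form an *MRF on* $\mathcal G$ if $X_{\mathcal P}\perp X_{\mathcal Q}|X_{\mathcal S}$ for every partition $\mathcal P,\mathcal Q,\mathcal S$ with no edge between $\mathcal P$ and $\mathcal Q$. This is the global Markov property, and positivity is not assumed. By Lemma 1, it holds exactly when their entropy function has zero *defect*

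$$\Delta_{\mathcal G}(h)=\sum_{\mathcal T\text{ disconnected}}|\mu_h(\mathcal T)| .$$

**Definition 1.** (The two regions) Let $\mathbb K(\mathcal G)$ be the closed convex cone generated by the entropy functions of MRFs on $\mathcal G$. Let

$$\mathbb F(\mathcal G)=\{h\in\bar\Gamma^*:\Delta_{\mathcal G}(h)=0\}.$$

Clearly $\mathbb K(\mathcal G)\subseteq\mathbb F(\mathcal G)$. We say that $\mathcal G$ has a *gap* if the inclusion is proper.

By duality, there is a gap exactly when some linear inequality valid for all MRFs on $\mathcal G$ fails on $\mathbb F(\mathcal G)$.

**Definition 2.** (Markov limit) Let $h_n$ be the entropy function of a random vector on an alphabet of size $2^{O(n)}$, and suppose that $\Delta_{\mathcal G}(h_n)\to0$. Any limit point of $h_n/n$ is called a *Markov limit* of $\mathcal G$. We say that $\mathcal G$ has a *strong gap* if some Markov limit lies outside $\mathbb K(\mathcal G)$.

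The defect is not divided by $n$ in this definition. Markov limits belong to $\mathbb F(\mathcal G)$, so a strong gap is a gap.

**Lemma 3.** (Slepian and Wolf [13]; see [2] for the error exponent) Let $(C^n,V^n)$ consist of $n$ independent copies of $(C,V)$, and let $\rho>H(C|V)$. There are functions $W=w_n(C^n)$, with at most $2^{n\rho}$ values, such that $C^n$ can be recovered from $(W,V^n)$ with error probability exponentially small in $n$.

## 3. A GAP FOR SIX VARIABLES

### 3.1. An inequality for the 4-cycle

The MRFs on the cycle $X-C-Y-D-X$ are defined by

$$X\perp Y|CD,\qquad C\perp D|XY. \tag{2}$$

The next lemma relates the two conditions. Changing the coupling across one separator creates at least as much dependence there as it creates across the other.

**Lemma 4.** (Recoupling) Let $p$ satisfy (2), and let $q$ have the same marginals as $p$ on $(X,C,D)$ and on $(Y,C,D)$. Then

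$$I_q(C;D|XY)\le I_q(X;Y|CD).$$

*Proof.* The first condition in (2) gives $p(x,y,c,d)=q(x,c,d)q(y,c,d)/q(c,d)$. Hence the support of $p$ contains that of $q$, and the relative entropy is

$$\mathrm D(q\|p)=I_q(X;Y|CD).$$

The second condition gives $p(x,y,c,d)=p(x,y)p(c|x,y)p(d|x,y)$. Therefore

$$
\begin{aligned}
\mathrm D(q\|p)={}&I_q(C;D|XY)+\mathrm D(q_{XY}\|p_{XY})\\
&+\mathrm D(q_{C|XY}\|p_{C|XY}\,|\,q_{XY})+\mathrm D(q_{D|XY}\|p_{D|XY}\,|\,q_{XY}).
\end{aligned}
$$

The last three terms are nonnegative. □

**Theorem 1.** If $(X,Y,C,D)$ satisfies (2), then for every jointly distributed $U$,

$$I(X;Y|CU)\le I(X;Y|U)+I(Y;U|C)+H(C|D)+2I(XY;D|C). \tag{3}$$

*Proof.* The statement involves only the laws of $(X,Y,C,D)$ and $(X,Y,C,U)$. We may thus assume that $U\perp D|XYC$. Then

$$\delta:=I(XY;D|C)=I(XYU;D|C).$$

Choose $X'$ so that $(X',C,D,U)$ has the law of $(X,C,D,U)$ and $X'\perp Y|CDU$. Lemma 4 applies to the law of $(X',Y,C,D)$, and gives

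$$I(C;D|X'Y)\le I(X';Y|CD)\le I(U;Y|CD)\le I(U;Y|C)+\delta .$$

The last step uses $I(U;Y|CD)\le I(U;Y|C)+I(U;D|CY)$. It follows that

$$H(C|X'YU)\le H(C|X'Y)\le I(U;Y|C)+\delta+H(C|D). \tag{4}$$

The choice of $X'$ also gives

$$I(X';Y|CU)\le I(D;Y|CU)\le\delta. \tag{5}$$

Finally, consider the identity

$$I(X;Y|CU)-I(X;Y|U)+H(C|XYU)=H(C|XU)+H(C|YU)-H(C|U).$$

Its right side is unchanged when $X'$ replaces $X$. Comparing the two left sides and dropping nonnegative terms, we obtain

$$I(X;Y|CU)-I(X;Y|U)\le I(X';Y|CU)+H(C|X'YU).$$

Now (4) and (5) prove (3). □

**Remark 1.** If $D=C$, then (2) says that $I(X;Y|C)=H(C|XY)=0$. In this case, $(\mathcal I3)$ of [5] gives $I(X;Y|CU)\le I(X;Y|U)$. Theorem 1 assumes no functional dependence, and so applies to every MRF on the cycle, including strictly positive ones.

### 3.2. The violating distributions

We start with four bits, in the style of the binary examples in [5].

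**Lemma 5.** For every $\lambda>0$ there are bits $X,Y,C$ with $X\perp Y|C$ and $H(C|XY)>0$ such that, for $U=X(1-Y)$,

$$I(X;Y|CU)>\lambda\big[I(X;Y|U)+I(Y;U|C)+2H(C|XY)\big]. \tag{6}$$

*Proof.* Fix $0<\eta<1$, and let $\epsilon>0$ be small. Take the following distribution.

| $C$ | $X$ | $Y$ | $U$ | twice the probability |
|---|---|---|---|---|
| 1 | 0 | 1 | 0 | $1$ |
| 0 | 0 | 1 | 0 | $\eta\epsilon$ |
| 0 | 1 | 1 | 0 | $(1-\eta)\epsilon$ |
| 0 | 0 | 0 | 0 | $\eta(1-\epsilon)$ |
| 0 | 1 | 0 | 1 | $(1-\eta)(1-\epsilon)$ |

Then $X\perp Y|C$. Put $L=\epsilon\log(1/\epsilon)$ and

$$\varphi(s,t)=(s+t)\log(s+t)-s\log s-t\log t .$$

The conditional entropy of a bit is the sum, over the values of the condition, of $\varphi$ applied to the two joint probabilities. The function $\varphi$ is homogeneous of degree one. For a constant $k>0$ and $t$ between two positive constants, $\varphi(k\epsilon,t)=kL+O(\epsilon)$.

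Thus, with implied constants depending on $\eta$,

$$
\begin{aligned}
2H(X|CU)&=\varphi((1-\eta)\epsilon,\eta)&&=(1-\eta)L+O(\epsilon),\\
2H(X|YCU)&=\varphi((1-\eta)\epsilon,\eta\epsilon)&&=O(\epsilon),\\
2H(X|U)&=\varphi((1-\eta)\epsilon,1+\eta)&&=(1-\eta)L+O(\epsilon),\\
2H(X|YU)&=\varphi((1-\eta)\epsilon,1+\eta\epsilon)&&=(1-\eta)L+O(\epsilon),\\
2H(Y|C)&=\varphi(\epsilon,1-\epsilon)&&=L+O(\epsilon),\\
2H(Y|CU)&=\varphi(\epsilon,\eta(1-\epsilon))&&=L+O(\epsilon),\\
2H(C|XY)&=\varphi(\eta\epsilon,1)&&=\eta L+O(\epsilon).
\end{aligned}
$$

The left side of (6) is $\frac12(1-\eta)L+O(\epsilon)$, and the bracket is $\eta L+O(\epsilon)$. Their ratio tends to $(1-\eta)/(2\eta)$ as $\epsilon\to0$. Choose first $\eta$ and then $\epsilon$ sufficiently small. □

The next construction makes $C$ almost a function of $X$ and $Y$. It also replaces $U$ by two variables, each computed on one side from shared randomness.

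**Proposition 1.** For every $\lambda>0$ there is $\kappa>0$ with the following property. For all large $n$, there are random variables $\mathbf X,\mathbf Y,\mathbf C,\mathbf R$ and $\mathbf M=(\mathbf M_1,\mathbf M_2)$, on alphabets of size $2^{O(n)}$, such that:

1. $\mathbf X\perp\mathbf Y|\mathbf C$, and $\mathbf R$ is independent of $(\mathbf X,\mathbf Y,\mathbf C)$;
2. $\mathbf M_1$ is a function of $(\mathbf X,\mathbf R)$, and $\mathbf M_2$ is a function of $(\mathbf Y,\mathbf R)$;
3. $\theta_n:=H(\mathbf C|\mathbf X\mathbf Y)\le2^{-\kappa n}$;
4. $I(\mathbf X;\mathbf Y|\mathbf C\mathbf M)\ge\lambda\big[I(\mathbf X;\mathbf Y|\mathbf M)+I(\mathbf Y;\mathbf M|\mathbf C)\big]+\kappa n$.

*Proof.* Take the bits of Lemma 5. Let $R$ be a uniformly random permutation of $\{0,1,2\}$, independent of them, and set

$$M_1=R(1-X),\qquad M_2=R(2Y).$$

This is a version of the protocol for conjunction in [3]. Given $(X,Y,C)$, the pair $(M_1,M_2)$ is uniform on the three equal pairs if $U=1$, and on the six unequal pairs if $U=0$. So the pair determines $U$, and is independent of $(X,Y,C)$ given $U$.

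Take $n$ independent copies of all these variables. Let $W=w_n(C^n)$ be given by Lemma 3, with $V=(X,Y)$ and $\rho=2H(C|XY)$. Define

$$\mathbf X=(X^n,W),\quad\mathbf Y=Y^n,\quad\mathbf C=C^n,\quad\mathbf R=R^n,\quad\mathbf M_j=M_j^n .$$

Properties 1 and 2 hold, since $W$ is a function of $\mathbf C$. Property 3 follows from Fano's inequality, for small $\kappa$.

In each term of property 4, we may replace $\mathbf M$ by $U^n$. Hence

$$
\begin{aligned}
I(\mathbf X;\mathbf Y|\mathbf C\mathbf M)&=nI(X;Y|CU),\\
I(\mathbf X;\mathbf Y|\mathbf M)&\le nI(X;Y|U)+2nH(C|XY),\\
I(\mathbf Y;\mathbf M|\mathbf C)&=nI(Y;U|C).
\end{aligned}
$$

Property 4 follows from (6), after decreasing $\kappa$ if necessary. □

### 3.3. The main theorem

**Theorem 2.** (Gap for $\mathcal G_6$) Every MRF on $\mathcal G_6$ satisfies (1). For every $\lambda>0$, there is a Markov limit of $\mathcal G_6$ for which the left side of (1) exceeds $\lambda$ times the right side. It is the limit along a sequence whose defects are exponentially small. In particular, $\mathcal G_6$ has a strong gap.

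*Proof.* In $\mathcal G_6$, the set $\{2,4\}$ separates $1$ from $3$, and $\{1,3\}$ separates $2$ from $4$. So (1) is Theorem 1 with

$$(X,C,Y,D)=(X_1,X_2,X_3,X_4),\qquad U=(X_5,X_6).$$

For the violation, use Proposition 1 and put

$$(X_1,\dots,X_6)=\big(\mathbf X,\ \mathbf C,\ \mathbf Y,\ (\mathbf C,\mathbf R),\ \mathbf M_1,\ \mathbf M_2\big).$$

Let $h_n$ be the entropy function, and let $\mathcal T$ be disconnected. There are three cases.

*Case 1: $4\in\mathcal T$.* Vertex $4$ is adjacent to all other vertices except $2$. Thus $2\in\mathcal T$ and $1,3\notin\mathcal T$. Lemma 2 gives $\mu_{h_n}(\mathcal T)=O(\theta_n)$.

*Case 2: $4\notin\mathcal T$ and $2\in\mathcal T$.* Since $X_2$ is a function of $X_4$, Lemma 2 gives $\mu_{h_n}(\mathcal T)=0$.

*Case 3: $2,4\notin\mathcal T$.* Then $\mathcal T$ meets both $\{1,5\}$ and $\{3,6\}$. Properties 1 and 2 give $X_1X_5\perp X_3X_6|X_2X_4$, so $\mu_{h_n}(\mathcal T)=0$ by Lemma 1.

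Therefore $\Delta_{\mathcal G_6}(h_n)=O(\theta_n)$. The bounded sequence $h_n/n$ has a limit point $h$, which is a Markov limit.

The last two terms of (1) are zero for every $h_n$. By property 4, the left side of (1) at $h$ is at least $\lambda$ times the right side plus $\kappa$. □

**Corollary 1.** Inequality (1) is not a consequence of the vanishing atomic constraints of $\mathcal G_6$ and all unconditional information inequalities. This remains true if its right side is multiplied by any positive constant.

*Proof.* The limits in Theorem 2 belong to $\mathbb F(\mathcal G_6)$. □

## 4. EXTENSIONS

### 4.1. Graphs with a strong gap

**Definition 3.** (Frame) A *frame* in $\mathcal G$ is a tuple $(\mathcal A,c,\mathcal B,d)$ such that:

1. $\mathcal A$ and $\mathcal B$ are disjoint nonempty connected sets with no edge between them;
2. $c$ and $d$ are distinct nonadjacent vertices of $\partial\mathcal A\cap\partial\mathcal B$.

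For a connected set $\mathcal A$, let $\operatorname{lf}(\mathcal A)$ be the largest number of leaves in a spanning tree of the subgraph it induces. For a singleton, put $\operatorname{lf}=1$. Define $\ell(\mathcal G)$ as the maximum of $\min\{\operatorname{lf}(\mathcal A),\operatorname{lf}(\mathcal B)\}$ over all frames, and as $0$ if there is no frame.

A frame exists exactly when there is an induced cycle of length at least four. So $\ell(\mathcal G)=0$ means that $\mathcal G$ is chordal. Also, $\ell(\mathcal G)\le1$ means that $\mathcal A$ or $\mathcal B$ is a singleton in every frame.

We need a version of Theorem 1 in which each side of the cycle carries several variables.

**Proposition 2.** Suppose that $A\perp B|CD$ and $C\perp D|AB$. Let $X$ and $R$ be functions of $A$, let $Y$ be a function of $B$, and let $U$ be arbitrary. Then

$$I(X;Y|CU)\le I(X;Y|U)+I(Y;U|C)+E, \tag{7}$$

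where

$$E=H(C|D)+2H(D|CR)+3I(R;XYC)+H(A|XR)+2H(B|YR).$$

*Proof.* As before, we may assume that $U\perp ABD|XYC$. Then $I(R;XYCU)=I(R;XYC)$.

Both hypotheses remain true given any value of $R$. Apply Theorem 1 conditionally on $R$ and average:

$$I(A;B|CUR)\le I(A;B|UR)+I(B;U|CR)+H(C|D)+2H(D|CR).$$

The three mutual informations satisfy

$$
\begin{aligned}
I(A;B|CUR)&\ge I(X;Y|CUR),\\
I(A;B|UR)&\le I(X;Y|UR)+H(A|XR)+H(B|YR),\\
I(B;U|CR)&\le I(Y;U|CR)+H(B|YR).
\end{aligned}
$$

It remains to remove $R$ from the conditions of the three mutual informations on the right. For any $P,Q,S$,

$$|I(P;Q|SR)-I(P;Q|S)|=|I(R;Q|PS)-I(R;Q|S)|\le I(R;PQS).$$

Each removal therefore costs at most $I(R;XYC)$. □

**Theorem 3.** Suppose that $\mathcal G$ has a frame with $\operatorname{lf}(\mathcal A)\ge4$ and $\operatorname{lf}(\mathcal B)\ge3$. Then $\mathcal G$ has a strong gap. In particular, this holds if $\ell(\mathcal G)\ge4$.

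*Proof.* Fix spanning trees of $\mathcal A$ and $\mathcal B$ with at least four and three leaves, respectively.

Choose neighbours $a_c,a_d\in\mathcal A$ of $c$ and $d$. Select three leaves $x,m_1,r$ different from $a_d$. If $a_c$ is one of them, label it $x$. The set $\mathcal A_0=\mathcal A\setminus\{x,m_1,r\}$ is connected and is adjacent to each of $d,x,m_1,r$. The vertex $c$ is adjacent to $\mathcal A_0$ or to $x$.

In the same way, select two leaves $y,m_2$ of $\mathcal B$. The set $\mathcal B_0=\mathcal B\setminus\{y,m_2\}$ is connected and is adjacent to each of $d,y,m_2$, and $c$ is adjacent to $\mathcal B_0$ or to $y$. Let $\mathcal O$ be the set of vertices outside the frame.

Consider an MRF on $\mathcal G$. Given any value of $X_{\mathcal O}$, Proposition 2 applies with

$$(A,B,C,D)=(X_{\mathcal A},X_{\mathcal B},X_c,X_d),\qquad(X,Y,R,U)=\big(X_x,X_y,X_r,(X_{m_1},X_{m_2})\big).$$

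Hence (7), with every term conditioned on $X_{\mathcal O}$, holds on $\mathbb K(\mathcal G)$.

Now take $\lambda=1$ in Proposition 1, and assign its variables as follows. Vertices of $\mathcal O$ receive constants.

| vertex | in $\mathcal A_0$ | $x$ | $m_1$ | $r$ | in $\mathcal B_0$ | $y$ | $m_2$ | $c$ | $d$ |
|---|---|---|---|---|---|---|---|---|---|
| variable | $(\mathbf X,\mathbf R)$ | $\mathbf X$ | $\mathbf M_1$ | $\mathbf R$ | $(\mathbf Y,\mathbf R)$ | $\mathbf Y$ | $\mathbf M_2$ | $\mathbf C$ | $(\mathbf C,\mathbf R)$ |

Then $E=0$, and (7) is violated by at least $\kappa n$. It remains to show that the defect is $O(\theta_n)$.

Let $\mathcal T$ be disconnected. By Lemma 2, we may assume that $H(X_i|X_{\bar{\mathcal T}})>\theta_n$ for every $i\in\mathcal T$. Then $\mathcal T$ avoids $\mathcal O$. The variable at any vertex of $\mathcal A_0$ determines $X_{\mathcal A}$. So $\mathcal T\cap\mathcal A$ is empty or contains $\mathcal A_0$, and in the latter case it is connected. The same holds for $\mathcal B$.

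Suppose that $d\in\mathcal T$. Then $\mathcal T\setminus c$ is connected. If also $c\in\mathcal T$, then $x$ or $y$ lies in $\mathcal T$, because $H(X_c|X_xX_y)=\theta_n$. In either case $c$ has a neighbour in $\mathcal T$. Thus $\mathcal T$ is connected, a contradiction.

Therefore $d\notin\mathcal T$. Since $X_d$ determines $X_c$, also $c\notin\mathcal T$. So $\mathcal T\subseteq\mathcal A\cup\mathcal B$, and $\mathcal T$ meets both sets. Its atom vanishes by Lemma 1, because $X_{\mathcal A}\perp X_{\mathcal B}|X_cX_dX_{\mathcal O}$. □

**Example 1.** (Lattices) In a rectangular lattice with at least three rows and five columns, take the first three rows. Let $\mathcal A$ consist of their columns 1 and 2, and $\mathcal B$ of their columns 4 and 5. Let $c=(1,3)$ and $d=(3,3)$. Both blocks have spanning trees with four leaves, so the lattice has a strong gap.

**Example 2.** Attach four pendant vertices to each of two opposite vertices of a 4-cycle. The resulting graph has only one cycle, and $\ell=4$. Every graph containing it as an induced subgraph has a strong gap. This includes a fraction of all labelled graphs that tends to one as the number of vertices grows.

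### 4.2. Graphs with no gap or no strong gap

The *local Markov property* at a vertex $i$ is the equation $\delta_i(h)=0$, where

$$\delta_i(h)=I_h\big(i;\ \mathcal N\setminus(i\cup\partial i)\ \big|\ \partial i\big).$$

Such equations can be made exact without changing the entropy rates. The proof below adapts the tightening of Matúš and Csirmaz [12] so that it preserves a second Markov structure.

**Lemma 6.** Let $\mathcal G\subseteq\mathcal G'$ be graphs on $\mathcal N$, with neighbourhoods always taken in $\mathcal G$. Let $\mathcal I\subseteq\mathcal N$ be such that $i\cup\partial i$ is a clique of $\mathcal G'$ for all $i\in\mathcal I$. Let $\mathbb K'$ be the closed convex cone generated by the entropy functions of MRFs on $\mathcal G'$ with $\delta_i=0$ for all $i\in\mathcal I$. Then every $h\in\mathbb K(\mathcal G')$ is within distance $\sum_{i\in\mathcal I}\delta_i(h)$ of $\mathbb K'$ in the maximum norm.

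*Proof.* Distance to a convex cone is sublinear and continuous, and the proposed bound is linear. We may therefore assume that $h$ is the entropy function of an MRF on $\mathcal G'$. Put

$$\alpha_i=h(i|\mathcal N\setminus i),\qquad h(i|\partial i)=\alpha_i+\delta_i(h).$$

Take $m$ independent copies of the field. By Lemma 3, for each $i\in\mathcal I$ there is a function $W_i$ of $X_i^m$ with

$$H(W_i)\le m(\alpha_i+\delta_i(h))+o(m),$$

such that $X_i^m$ is recovered from $(W_i,X^m_{\partial i})$ with error probability $o(1)$. Let $V_i=X_i^m$ if this decoding fails, and let $V_i$ be a fixed new symbol otherwise. Then $H(V_i)=o(m)$. Write $W=(W_i)_{i\in\mathcal I}$ and $Z=(W_i,V_i)_{i\in\mathcal I}$.

Conditioning on a value of $Z$ multiplies the law by functions of cliques of $\mathcal G'$. If no edge of $\mathcal G'$ joins the parts $\mathcal P$ and $\mathcal Q$ of a partition $\mathcal P,\mathcal Q,\mathcal S$, then each clique lies in $\mathcal P\cup\mathcal S$ or in $\mathcal Q\cup\mathcal S$. Hence the conditional law is again an MRF on $\mathcal G'$. Under this law, $X_i^m$ is exactly a function of $X^m_{\partial i}$, so $\delta_i=0$ for $i\in\mathcal I$.

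The function $\mathcal S\mapsto\mathbf 1[i\in\mathcal S]$ also belongs to $\mathbb K'$. It follows that $\mathbb K'$ contains

$$g_m(\mathcal S)=\frac1mH(X^m_{\mathcal S}|Z)+\sum_{i\in\mathcal I\cap\mathcal S}\alpha_i .$$

By Fano's inequality, $H(W_i|X^m_{\mathcal N\setminus i})\ge m\alpha_i-o(m)$. For $j\ne i$, the variable $W_j$ is a function of $X^m_{\mathcal N\setminus i}$. The chain rule now shows that

$$e_m(\mathcal S):=\frac1mH(W|X^m_{\mathcal S})-\sum_{i\in\mathcal I\setminus\mathcal S}\alpha_i$$

lies between $-o(1)$ and $\sum_{i\in\mathcal I}\delta_i(h)+o(1)$. Since $H(X^m_{\mathcal S}|W)=mh(\mathcal S)+H(W|X^m_{\mathcal S})-H(W)$, we have

$$g_m(\mathcal S)=h(\mathcal S)+e_m(\mathcal S)-e_m(\emptyset)+o(1).$$

Letting $m\to\infty$ proves the lemma. □

**Theorem 4.** Let $\mathcal G$ be any graph.

1. Every almost entropic polymatroid with the local Markov property at all vertices lies in the closed convex cone generated by entropy functions with that property.
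2. If $\mathcal G$ has no induced subgraph consisting of two disjoint edges, then $\mathbb K(\mathcal G)=\mathbb F(\mathcal G)$.

*Proof.* For the first assertion, apply Lemma 6 with $\mathcal G'$ complete and $\mathcal I=\mathcal N$.

Under the hypothesis of the second assertion, every disconnected set has an isolated vertex. By Lemma 1, the local Markov property then implies the global one, as is known from [11]. The first assertion now applies. □

To go further, we use the standard projection onto a decomposable model [8].

**Lemma 7.** A chordal graph has no strong gap.

*Proof.* Order the vertices so that the earlier neighbours $\pi(v)$ of each vertex $v$ form a clique. Given a law $p$, define $q=\prod_vp(x_v|x_{\pi(v)})$, choosing undefined conditional laws arbitrarily. It is a product of functions of cliques, and hence an MRF. Moreover,

$$\mathrm D(p\|q)=\sum_vI\big(X_v;X_{\{u<v\}\setminus\pi(v)}\,\big|\,X_{\pi(v)}\big).$$

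The term indexed by $v$ is a sum of atoms $\mu(\mathcal T)$, where $\mathcal T$ avoids $\pi(v)$ and contains both $v$ and an earlier vertex.

Every such $\mathcal T$ is disconnected. Otherwise, take a shortest path in $\mathcal T$ from $v$ to an earlier vertex. It has interior vertices, all later than $v$. The latest of them has two earlier neighbours on the path. These are adjacent, which shortens the path.

Thus $\mathrm D(p\|q)\le|\mathcal N|\Delta_{\mathcal G}(h_p)$. Along a sequence as in Definition 2, Pinsker's inequality shows that the total variation distance $\tau_n$ between $p_n$ and $q_n$ tends to zero. By coupling and Fano's inequality, their entropy functions differ by at most $1+\tau_nO(n)=o(n)$. So the Markov limit lies in $\mathbb K(\mathcal G)$. □

**Theorem 5.** If $\ell(\mathcal G)\le1$, then $\mathcal G$ has no strong gap.

*Proof.* We use the decomposition by clique separators [9], proving the facts that we need. Join two vertices in $\mathcal G'$ unless they are separated in $\mathcal G$ by a clique containing neither of them. The empty set counts as a clique. Then $\mathcal G\subseteq\mathcal G'$, and deleting a clique of $\mathcal G$ leaves the same components in both graphs.

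The graph $\mathcal G'$ is chordal. Indeed, suppose that $v_1,\dots,v_k$ is an induced cycle of $\mathcal G'$ with $k\ge4$. Some clique of $\mathcal G$ separates $v_1$ from $v_3$. It must contain $v_2$ and some $v_j$ with $j\ge4$, which gives a chord.

Let $\mathcal I$ consist of the vertices $i$ for which $\mathcal G\setminus(i\cup\partial i)$ has a component $\mathcal P$ with $\partial\mathcal P=\partial i$. A set separating two neighbours of such an $i$ must contain $i$ and a vertex of $\mathcal P$. It is therefore not a clique. Hence $i\cup\partial i$ is a clique of $\mathcal G'$.

We claim that every set $\mathcal T$ disconnected in $\mathcal G$ is either disconnected in $\mathcal G'$ or has an isolated vertex belonging to $\mathcal I$.

Let $\mathcal T_1,\mathcal T_2$ be two components of $\mathcal T$. Let $\mathcal P_2$ be the component of $\mathcal G\setminus(\mathcal T_1\cup\partial\mathcal T_1)$ containing $\mathcal T_2$, and put $\mathcal Z=\partial\mathcal P_2$. Then $\mathcal Z\subseteq\partial\mathcal T_1$, so $\mathcal Z$ avoids $\mathcal T$. Let $\mathcal P_1$ be the component of $\mathcal G\setminus\mathcal Z$ containing $\mathcal T_1$. The sets $\mathcal P_1,\mathcal P_2$ are distinct components of $\mathcal G\setminus\mathcal Z$, and $\partial\mathcal P_1=\partial\mathcal P_2=\mathcal Z$.

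If $\mathcal Z$ is a clique, then $\mathcal T$ is disconnected in $\mathcal G'$. Otherwise, two nonadjacent vertices of $\mathcal Z$ form a frame with $\mathcal P_1$ and $\mathcal P_2$. Since $\ell(\mathcal G)\le1$, one of these sets is a singleton $\{i\}$. Then $i\in\mathcal I$, and $i$ is isolated in $\mathcal T$. This proves the claim.

By the claim and Lemma 1, the cone $\mathbb K'$ of Lemma 6 is contained in $\mathbb K(\mathcal G)$. A Markov limit $h$ of $\mathcal G$ is also a Markov limit of $\mathcal G'$, so $h\in\mathbb K(\mathcal G')$ by Lemma 7. All $\delta_i(h)$ vanish, and Lemma 6 gives $h\in\mathbb K'$. □

### 4.3. Summary

Theorems 3 and 5 decide whether a strong gap exists for every graph with $\ell\notin\{2,3\}$. For $\ell=2$, both outcomes occur. We have $\ell(\mathcal G_6)=2$, and the 6-cycle also has $\ell=2$. Ke and Chen [6, Theorem 7] prove that every integer polymatroid satisfying the Markov equations of a cycle is linearly representable over a finite field. So the 6-cycle has no gap.

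**Corollary 2.** The smallest number of vertices in a graph with a strong gap is six.

*Proof.* A frame with $|\mathcal A|,|\mathcal B|\ge2$ requires six vertices. Apply Theorems 2 and 5. □

**Corollary 3.** (Vector-valued sites) Replace each vertex of $\mathcal G$ by a clique on five vertices, and join two such cliques completely whenever the original vertices are adjacent. The resulting graph has a strong gap if and only if $\mathcal G$ is not chordal.

*Proof.* The replacement preserves chordality, so one direction is Lemma 7.

Conversely, let $v_1,\dots,v_k$ be an induced cycle with $k\ge4$. Let $\mathcal A$ be the clique of $v_1$, and let $\mathcal B$ be the union of the cliques of $v_3,\dots,v_{k-1}$. Choose $c$ and $d$ in the cliques of $v_2$ and $v_k$. Both $\mathcal A$ and $\mathcal B$ contain a star with four leaves, which extends to a spanning tree with at least four leaves. Theorem 3 applies. □

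## 5. CONCLUSION

Vanishing atoms decide whether a given distribution is an MRF. We have shown that, even with complete knowledge of the almost entropic cone, they need not decide whether a given vector of entropy rates can be approached by MRFs. The failure occurs with six variables and on rectangular lattices of size at least $3\times5$. It concerns the global Markov property and is absent for the local one. Lemma 4 supplies an argument that uses more of the Markov structure than its linear equations.

Two questions remain open. The first is to classify the graphs with $\ell\in\{2,3\}$ that have a strong gap. The second is whether a chordal graph, for example a tree, can have a gap in the weaker sense of Definition 1. Lemma 7 excludes only a strong gap, since a general point of $\mathbb F(\mathcal G)$ is known to be approached only with defect $o(n)$.
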